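# Submodel Shrinkage by Saturation in Bayesian Survival Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Modulated BART (MBART) thins a base hazard with a tree ensemble, and is meant to revert to the base model when that model is correct. We find the limit of the entire posterior in this situation. The default prior gives the base model probability zero, and the base parameters are not identified. Nevertheless, for the probit and logistic links, their posterior merges in total variation with the one obtained by fitting the base model alone. The cause is the Cauchy tail of the prior on the leaf scale: the scale diverges and saturates the link. The result survives a relative perturbation of the hazard of squared norm $K\log\log n/n$ for every $K<2$, and the constant 2 is sharp. It fails for every Student's $t$ link. We also show that the data augmentation sampler needs at least of order $n\log n$ iterations to mix when the base model is correct.

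## 1 Introduction

We consider the MBART model of Linero, Basak, Li and Sinha (2022) for a right-censored survival time with predictors $x$. Its hazard is
$$h_{\theta,g}(t,x)=\lambda_\theta(t,x)\,\Phi\{g(t,x)\},\qquad g=\mathfrak a+\sigma G, \tag{1}$$
where $\lambda_\theta$ is a base hazard, $\Phi$ is a link, and $G$ is a tree ensemble of unit scale. A main argument for (1) is that it should keep the stability and interpretability of the base model when that model is accurate. We ask whether this is literally so. *If the true hazard is $\lambda_{\theta_0}$, does MBART return the posterior of the base model, and what becomes of the trees?*

There is reason for doubt. No finite $g$ reproduces the truth at $\theta=\theta_0$, whereas every constant $g$ reproduces it at a wrong value of the intercept. Linero et al. describe two routes to the base model, which are to make $g$ small or to make $\mathfrak a$ large. Under their default prior, reaching accuracy $n^{-1/2}$ by either route has polynomially small probability.

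There is a much cheaper third route. With positive probability $G$ is positive everywhere. The probit link is then saturated as soon as $\sigma$ is of order $\sqrt{\log n}$, and the half-Cauchy prior on $\sigma$ gives this event probability of order $(\log n)^{-1/2}$. We show that the posterior takes this route, with the following consequences.

(i) The posterior of $\theta$, intercept included, merges with the base posterior. Meanwhile $\sigma$ diverges and $\mathfrak a$ reverts to its prior.

(ii) MBART leaves the base model at the threshold of the Hannan–Quinn criterion.

(iii) Property (i) is lost with a Student's $t$ link. For the logistic link, it is also lost by truncating the prior on $\sigma$.

(iv) The standard sampler mixes slowly.

### 1.1 Related Work

Thinning priors were introduced for Poisson processes by Adams et al. (2009) and for survival data by Fernández et al. (2016). Linero et al. (2022) prove nonparametric contraction rates for a simplified form of (1). They fix the base hazard and keep the true acceptance probability away from 1, which excludes our setting.

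The closest work is Linero (2025). He obtains near-parametric rates for fractional posteriors of models anchored at a parametric submodel, and notes that this applies to thinning models. He also proves Bernstein–von Mises theorems, either for priors with an atom on the submodel or for a projection of the fitted model onto it. Atoms are likewise used by Ghosal et al. (2008) and Wu et al. (2024). The functional horseshoe of Shin et al. (2020) attains the parametric rate without an atom, using a hyperparameter that depends on $n$. Our results concern the ordinary posterior of the unidentified parameter itself, under a fixed prior with no atom. They also describe the posterior of the nonparametric component.

Several ideas used below are known in simpler settings. Lemma 1 is a version of Breiman's (1965) lemma on products. Ghosh et al. (2018) show that Cauchy tails can survive in the posterior for separated binary data. The boundary $2\log\log n$ is that of Hannan and Quinn (1979), and its connection with mixing distributions that pile up at the null goes back to Robbins and Siegmund (1970). Johndrow et al. (2019) show that data augmentation is slow for imbalanced binary data because its steps are small relative to the posterior. Theorem 4 combines their observation with the martingale decomposition of Lyons and Zheng (1988).

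### 1.2 Outline of the Paper

Section 2 specifies the model, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the appendix.

## 2 The MBART Model

We observe $n$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. The number of predictors $P$ is fixed.

**Condition R (design and censoring)** The density of $X$ on $[0,1]^P$ is bounded away from $0$ and $\infty$. Given $X$, the censoring time $C\le1$ is independent of $T$, and $\Pr(C=1\mid X)$ is bounded away from $0$.

### 2.1 The Default Prior

The ensemble in (1) is
$$G(t,x)=M^{-1/2}\sum_{m=1}^M\cos(w_mt+b_m)\,\mathrm{Tree}_m(x).$$
Each soft tree is a convex combination of its leaf values $\xi_{m\ell}$, with weights that are products of logistic gates. The leaf scale of Linero et al. is $\sigma_\mu=\sigma/\sqrt M$. We identify $g$ with its full list of parameters.

**Condition P (on $g$)** The number of trees $M\ge3$ is fixed, and the following are independent.

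(P1) $\mathfrak a\sim\text{Half-Normal}(1,1)$ and $\sigma\sim\text{Half-Cauchy}(0,1.5)$.

(P2) $\xi_{m\ell}\sim\text{Normal}(0,1)$, $b_m\sim\text{Uniform}(0,2\pi)$, and $w_m$ is centered normal with a fixed variance.

(P3) A node at depth $d$ splits with probability $\gamma(1+d)^{-\beta}$, where $0<\gamma<1$ and $\beta>0$. Splitting proportions are Dirichlet and cutpoints are uniform. As in Linero and Yang (2018), each tree has an exponentially distributed bandwidth $\tau_m$.

### 2.2 Base Models

We take $\lambda_\theta(t,x)=\kappa t^{\kappa-1}e^{r(x)}$, with $\theta\sim\pi$ independent of $g$, and put $|\theta|_*=|\log\kappa|+\|r\|_\infty$. We treat the two base models proposed for MBART.

**Condition B1 (Weibull)** The function $r$ is affine. We write $\lambda_\theta=\exp(\theta^\top v)$, where $v=(1,\log t,x)$ has dimension $k=P+2$. The prior has a bounded, continuous, positive density on $\{\theta:\theta_2>-1\}$, and $|\theta|_*$ has an exponential tail.

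**Condition B2 (Weibull-BART)** The function $r$ is an intercept plus a fixed number of ordinary decision trees, grown as in (P3), with iid log-gamma leaves. The intercept and $\log\kappa$ have exponential tails, and may be constant.

Write $\Pi$ for the joint prior and $\Pi_n$ for the MBART posterior. Write $\pi_n$ for the posterior obtained by fitting the base model alone.

## 3 Theoretical Results

Let $\bar\Phi=1-\Phi$, and let $\rho_g=\bar\Phi(g)$ be the rejection probability. Let $g_*$ and $G_*$ be the minima of $g$ and $G$ over $[0,1]^{P+1}$. Define $u_n$ by $\bar\Phi(u_n)=n^{-1/2}$, so that $u_n\sim\sqrt{\log n}$ for the probit link and $u_n\sim\frac12\log n$ for the logistic link. The *saturated set* is
$$\mathcal S_n=\{g:g_*\ge u_n\}=\{g:\|\rho_g\|_\infty\le n^{-1/2}\}.$$
Let $h_0=\lambda_{\theta_0}$, and let $\mu(\cdot)=\Pr\{\delta=1,(Y,X)\in\cdot\}$ under $h_0$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$.

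### 3.1 A Correct Base Model

**Theorem 1.** *Suppose that Conditions R and P hold, that $\Phi$ is the probit or logistic link, and that the true hazard is $h_0$. Suppose further that either*

*(a) Condition B1 holds and $\theta_0$ is arbitrary, or*

*(b) Condition B2 holds and $\theta_0$ is drawn from $\pi$.*

*Then*
$$\big\|\Pi_n-\pi_n(d\theta)\otimes\Pi(dg\mid\mathcal S_n)\big\|_{TV}=O_P\!\left(\frac{\log\log n}{\log n}\right). \tag{2}$$
*The Bayes factor of MBART against the base model is $\{c_*+o_P(1)\}/u_n$, where $c_*=(3/\pi)E(G_*^+)>0$.*

Thus all that the data teach us about the ensemble is that its minimum exceeds $u_n$.

**Corollary 1.** *In the setting of Theorem 1, the following hold in probability.*

*(i) In case (a), $\|\Pi_n(d\theta)-\mathrm{Normal}\{\hat\theta,(nI)^{-1}\}\|_{TV}\to0$, where $\hat\theta$ is the Weibull maximum likelihood estimator and $I=\int vv^\top d\mu$.*

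*(ii) The posterior of $(\mathfrak a,G,U)$, where $U=g_*/u_n$, converges in total variation to a product law. In the limit $\mathfrak a$ has its prior distribution, $G$ has its prior distribution tilted by $G_*^+$, and $\Pr(U>y)=1/y$ for $y\ge1$. In particular, $\sigma$ is of order $u_n$.*

*(iii) The posterior probability that the thinning rejected no point in any of the intervals $(0,Y_i)$ tends to $1/\sqrt2$ for the probit link and to $1/2$ for the logistic link.*

**Remark 1.** By (ii), the largest relative difference between the fitted hazard and its base hazard is $n^{-U^2/2+o(1)}$ for the probit link and $n^{-U/2+o(1)}$ for the logistic link. Both are smaller than the sampling error.

### 3.2 A Nearly Correct Base Model

**Theorem 2.** *Suppose that Conditions R, P and B1 hold, with the probit or logistic link. Let the true hazard be $h_n=h_0(1+f_n)$, where $\|f_n\|_\infty\to0$, and put $K_n=n\|f_n\|^2/\log\log n$.*

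*(a) If $\limsup K_n<2$, then the left side of (2) tends to zero in probability.*

*(b) For every $K>2$ there is a sequence $f_n$ with $K_n=K$ for which $\Pi_n(\mathcal S_n)\to0$ in probability.*

*(c) Let $f$ be bounded, with $\|f\|>0$ and $\int fv\,d\mu=0$. There is a $K_f<\infty$ such that $\Pi_n(\mathcal S_n)\to0$ in probability whenever $f_n$ is a positive multiple of $f$ and $K_n=K>K_f$.*

**Remark 2.** A point mass mixed with a fixed positive density in the direction $f$ gives the BIC threshold $n\|f_n\|^2\sim\log n$. By (c), MBART reacts to smaller departures than this in every fixed direction.

### 3.3 Other Links and Scale Priors

Linero et al. offer the probit, logistic and Student's $t$ links as alternatives. They differ in how they shrink.

**Theorem 3.** *Suppose that Conditions R and B1 hold and that the true hazard is $h_0$. Suppose further that either*

*(a) Condition P holds and $\Phi$ is the $t_\nu$ distribution function for some $\nu>0$, or*

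*(b) $\Phi$ is logistic and Condition P holds with $\sigma$ truncated to a bounded interval $[0,\bar\sigma]$.*

*Then $\|\Pi_n(d\theta)-\pi_n\|_{TV}$ does not tend to zero in probability.*

### 3.4 Data Augmentation

Each iteration of the MBART sampler draws fresh latent variables from their conditional distribution given $(\theta,g)$ and the data. These include the rejected points. They also include, for each observed failure, an independent $Z_i=g(Y_i,X_i)+\varepsilon_i$ with $\varepsilon_i\sim\Phi$, conditioned to be positive. The parameters are then updated by a kernel that preserves their conditional distribution given the latent variables. We allow any such kernel, including Bayesian backfitting and exact sampling.

**Theorem 4.** *In the setting of Theorem 1, start such a sampler from $\Pi_n$, and let $s_n=o(nu_n^2)$. Then the total variation distance between the joint law of $(g^{(0)},g^{(s_n)})$ and the product of its marginals tends to 1 in probability.*

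The mixing time is therefore at least of order $n\log n$ for the probit link and $n\log^2n$ for the logistic link. A large $g$ saves latent points, but it slows the chain.

## 4 Discussion

MBART's default prior delivers exact submodel shrinkage, and it does so through the upper tail of a prior on a scale parameter. A very large posterior value of $\sigma_\mu$ can thus be evidence in favor of the base model.

The results have three limitations. First, they are asymptotic with $P$ and $M$ fixed. The constant $c_*$ may be small when there are many predictors, so we make no claim about moderate sample sizes. Second, the Weibull-BART result averages over $\theta_0\sim\pi$, and we do not claim it for every function $r$ in the support of the prior. Third, Theorem 4 concerns $g$, and does not by itself imply that $\theta$ mixes slowly. It suggests adding a move that rescales all leaves jointly, with the latent variables integrated out.

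## A Auxiliary Results

Put $L=\log n$ and $\epsilon_n=L^2/\sqrt n$. Positive constants $c,C$ may change from line to line, and $n$ is large.

Let $P_h$ and $q_h$ be the law and density of the sample under the hazard $h$. We use the subscripts $(\theta,g)$, $\theta$ and $0$ for $h_{\theta,g}$, $\lambda_\theta$ and $h_0$. Let $d(h,h')$ be the Hellinger distance for one observation, that is, the $L^2$ distance between root densities. Put $y_h(t,x)=P_h(Y\ge t\mid X=x)$ and $d\mu_h=hy_h\,dt\,F_X(dx)$, where $F_X$ is the law of $X$. Define
$$\mathsf N\psi=\sum_i\delta_i\psi(Y_i,X_i),\qquad \mathsf R\psi=\sum_i\int_0^{Y_i}\psi(t,X_i)\,dt.$$
Then $q_h\propto\exp(\mathsf N\log h-\mathsf Rh)$, and $E_h\mathsf N\psi=E_h\mathsf R(h\psi)=n\int\psi\,d\mu_h$.

For the probit and logistic links $\bar\Phi$ is log-concave, and $H(u)=\Phi'(u)/\bar\Phi(u)$ is asymptotic to $u$ and to $1$, respectively. Hence $uH(u)\asymp L$ when $u\asymp u_n$, and
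$$\bar\Phi\{u+y/H(u)\}/\bar\Phi(u)\le e^{-y}, \tag{3}$$
with convergence to $e^{-y}$, locally uniformly in $y$, as $u\to\infty$.

The number of leaves $|\mathcal L_m|$ of a tree has an exponential tail, because below a fixed depth the tree is dominated by finitely many subcritical binary branching processes.

**Lemma 1.** *As $u\to\infty$, $u\,\Pi(g_*\ge u)\to c_*\in(0,\infty)$. The law of $(\mathfrak a,G,g_*/u)$ given $g_*\ge u$ converges in total variation to the law in Corollary 1(ii). For the probit and logistic links and any fixed $K_0>0$,*
$$\Pi\big(L^{-1}\le\sqrt n\|\rho_g\|_\infty\le L^{K_0}\big)\le C\frac{\log L}{Lu_n}. \tag{4}$$

*Proof.* We have $G_*>0$ if all leaves are positive and all $w_m,b_m\in[0,1/2]$. Also $G_*\le G(0,0)$. Thus $0<c_*<\infty$.

The event $\mathfrak a>u/2$ has probability at most $Ce^{-cu^2}$. Given $G$ and $\mathfrak a\le u/2$, the density of $g_*$ at $s\ge u$ is
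$$\frac{3}{\pi}\,\frac{G_*^+}{(s-\mathfrak a)^2+(1.5\,G_*)^2}\le\frac{4G_*^+}{s^2}.$$
Substitute $s=uy$. By dominated convergence, $u$ times the joint density of $(\mathfrak a,G,y)$ on $\{y\ge1\}$ converges in $L^1$ to $(3/\pi)G_*^+y^{-2}$, relative to the prior times Lebesgue measure. This proves the first two claims.

By (3), the event in (4) confines $g_*$ to an interval containing $u_n$ of length $O\{\log L/H(u_n)\}$. The density bound and $u_nH(u_n)\asymp L$ give (4). □

**Lemma 2.** *Let $\Phi$ be any Lipschitz link, and fix $A>0$ and a hazard $h_0$. There is an estimator $\hat h$, taking finitely many values, such that*
$$\int P_{\theta,g}\{d(\hat h,h_{\theta,g})>\epsilon_n\}\,d\Pi+\int P_\theta\{d(\hat h,\lambda_\theta)>\epsilon_n\}\,d\pi+P_0\{d(\hat h,h_0)>\epsilon_n\}\le Cn^{-A}.$$

*Proof.* Outside a prior event of probability $n^{-A}$, the following bounds hold:

- every tree has at most $CL$ leaves;
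- $\log\kappa$ and the coefficients or leaves of $r$ are at most $CL$ in absolute value;
- $\mathfrak a$, $\sigma$, $|\xi_{m\ell}|$, $|w_m|$ and $1/\tau_m$ are at most $n^C$.

There are then at most $e^{CL}$ choices of topologies and splitting variables. For each choice, $h_{\theta,g}$ and $\lambda_\theta$ are $n^C$-Lipschitz maps from $O(L)$ real parameters into $L^1([0,1]^{P+1})$. Here we use that moving a hard cutpoint by $s$ changes $r$ on a set of volume at most $s$, and that the derivative of $\kappa t^{\kappa-1}$ in $\log\kappa$ has $L^1(0,1)$ norm at most 2. A grid therefore gives an $n^{-A-1}$-net in $L^1$ with at most $e^{CL^2}$ elements. Add $h_0$ to the net, and let $\hat h$ maximize the likelihood over it.

For elements $h,h'$ of the net, $P_h(q_{h'}\ge q_h)\le e^{-nd^2(h,h')/2}$. Hence $P_h\{d(\hat h,h)>\epsilon_n/2\}\le e^{CL^2-L^4/8}$. Survival times with hazards $h$ and $h'$ can be coupled to agree up to time 1, except with probability $\int_0^1|h-h'|\,dt$. Replacing a hazard by its nearest net point thus changes the law of the sample by at most $Cn^{-A}$ in total variation, and changes Hellinger distances by at most $\epsilon_n/2$. □

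Write $[z]$ for $z$ clipped to the interval $[-1,1]$.

**Lemma 3.** *Let $h,h'$ be positive hazards, integrable in $t$, and put $z=\log(h/h')$. For bounded $\psi$,*
$$\int[z]^2d\mu_{h'}\le Cd^2(h,h'),\qquad\Big|\frac1nE_h\{\mathsf N\psi-\mathsf R(h'\psi)\}-\int\psi[z]\,d\mu_{h'}\Big|\le C\|\psi\|_\infty d^2(h,h'),$$
*where $C$ depends only on $\Lambda=\sup_x\int_0^1h'\,dt$.*

*Proof.* Let $a_1^2=hy_h/(h'y_{h'})$ and $a_2^2=y_h/y_{h'}$. The uncensored part of the Hellinger integral gives $\int(a_1-1)^2d\mu_{h'}\le d^2$. For each $t$, $(\sqrt{y_h}-\sqrt{y_{h'}})^2$ is at most the squared Hellinger distance conditional on $X=x$. Hence $\int(a_2-1)^2d\mu_{h'}\le\Lambda d^2$.

The normalized expectation in the lemma equals $\int\psi(a_1^2-a_2^2)\,d\mu_{h'}$, and $z=2\log(a_1/a_2)$. It remains to note that
$$[z]^2+\big|a_1^2-a_2^2-[z]\big|\le C\{(a_1-1)^2+(a_2-1)^2\}.$$
Near $(1,1)$ this is Taylor's theorem. Elsewhere the expression in braces is at least $c(1+a_1^2+a_2^2)$. □

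The next lemma is the main step. It shows that an unsaturated ensemble is unlikely to imitate a change of base parameters.

**Lemma 4.** *Let $\Phi$ be the probit or logistic link, and fix $R$. There are measurable sets $\mathcal N_n$ and a constant $K_0$ with the following properties.*

*(i) If $d(h_{\theta,g},\lambda_{\theta'})\le2\epsilon_n$ for some $\theta$ and some $\theta'$ with $|\theta'|_*\le R$, then $g\in\mathcal N_n$.*

*(ii) $\Pi(g\in\mathcal N_n,\ \sqrt n\|\rho_g\|_\infty>L^{K_0})\le CL^{-3}$.*

*Proof.* Put $\phi=\log\Phi(g)$ and
$$\Gamma(t,x)=\phi(t,x)-2\phi(t/2,x)+\phi(t/4,x).$$
This contrast annihilates every log base hazard, so $\Gamma$ is also the contrast of $\log(h_{\theta,g}/\lambda_{\theta'})$. When $|\theta'|_*\le R$, the Lebesgue density of $\mu_{\lambda_{\theta'}}$ is at least $ct^p$, where $p=e^R$. By Lemma 3 and a change of variables, (i) holds for
$$\mathcal N_n=\Big\{g:\int[\Gamma]^2t^p\,dt\,dx\le C\epsilon_n^2\Big\}.$$
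We prove (ii) in three steps.

*Step 1: anti-concentration of $G$.* Fix $(t,x)$ with $t>0$. Let $\mathcal I$ be an interval of length at most $s\le1$ that is determined by $\mathfrak a$, $\sigma$, $G(t/2,x)$ and $G(t/4,x)$. We claim that
$$\Pi\{G(t,x)\in\mathcal I\}\le Ct^{-3}s^c. \tag{5}$$

Given the trees, the average leaf $\bar\xi_m$ is $\text{Normal}(0,1/|\mathcal L_m|)$ and is independent of the centered leaves. It enters $\mathrm{Tree}_m$ additively, because the leaf weights sum to one. Condition on everything except $\bar\xi=(\bar\xi_1,\bar\xi_2,\bar\xi_3)$. The vector $\{G(jt/4,x)\}_{j=1,2,4}$ is then a constant plus $M^{-1/2}B\bar\xi$, where $B_{jm}=\cos(j\omega_m+b_m)$ and $\omega_m=w_mt/4$.

Let $D=\det B$. The least singular value of $B$ is at least $|D|/9$. Given also the other two coordinates, $G(t,x)$ is therefore normal with standard deviation at least $c|D|/\max_m|\mathcal L_m|^{1/2}$. So the left side of (5) is at most $C\sqrt s+\Pi(|D|\le\sqrt s)$.

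The determinant $D$ is a trigonometric polynomial in $(\omega_m,b_m)_{m\le3}$. It is nonzero because the three functions $\cos(j\omega+b)$ are linearly independent. Any nonzero trigonometric polynomial satisfies $\mathrm{Leb}(|D|\le s)\le Cs^c$ on the torus. To see this, factor $|D|=|D_1|\prod_j|e^{i\omega}-z_j|$ in one variable, and apply induction to the leading coefficient $D_1$. Since $\omega_m$ modulo $2\pi$ has density at most $C/t$, (5) follows.

*Step 2: regularity of $\phi$.* The variable $\|g\|_\infty+\mathrm{Lip}(g)$ is bounded by a polynomial in $\mathfrak a$, $\sigma$, $|w_m|$, $1/\tau_m$, $|\mathcal L_m|$ and $\max|\xi_{m\ell}|$. It therefore has a finite moment of some positive order. For large $A_0$, the event
$$\mathcal G=\{\sigma\ge L^{-3},\ \|g\|_\infty+\mathrm{Lip}(g)\le L^{A_0}\}$$
has probability $1-O(L^{-3})$.

Let $\chi(u)=\log\{-\log\Phi(u)\}$. For both links, the behavior at $\pm\infty$ gives
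$$c/(1+|u|)\le-\chi'(u)\le C(1+|u|).$$
On $\mathcal G$, the function $\log|\phi|=\chi(g)$ is thus $CL^{2A_0}$-Lipschitz. Consider a small cube containing a maximizer of $|\phi|$, and take its upper half in $t$. For a suitable $A_1$, this gives a set $\mathcal U$ of volume at least $L^{-A_1}$ on which $t\ge L^{-A_1}$ and $|\phi|\ge\|\phi\|_\infty/2$.

*Step 3: the contrast rarely cancels.* Call a point $(t,x)$ with $t\ge L^{-A_1}$ *bad* if $|\Gamma|\le L^{-A_2}|\phi|$ there. At a bad point, $\chi\{g(t,x)\}$ is within $2L^{-A_2}$ of $\log|2\phi(t/2,x)-\phi(t/4,x)|$. On $\mathcal G$, this confines $G(t,x)$ to an interval as in Step 1, of length $CL^{A_0+3-A_2}$.

Take $A_2$ large. By (5), the probability that $\mathcal G$ holds and a given point is bad is at most $L^{-A_1-3}$. By Fubini's theorem and Markov's inequality, outside an event of probability $O(L^{-3})$ the event $\mathcal G$ holds and the bad points have volume at most $L^{-A_1}/2$.

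Since $\rho_g\le\min(1,|\phi|)$, we then have $|[\Gamma]|\ge L^{-A_2}\|\rho_g\|_\infty/2$ on at least half of $\mathcal U$. If also $g\in\mathcal N_n$, this forces $\|\rho_g\|_\infty\le L^C\epsilon_n$, which proves (ii). □

Finally, assume Condition B1. Put $\Psi(y)=e^y-1-y$ and $S=\mathsf Nv-\mathsf R(h_0v)$. Then
$$\log\frac{q_{\theta_0+\zeta,g}}{q_{\theta_0,g}}=\zeta^\top\{S+\mathsf R(h_0\rho_gv)\}-\mathsf R\{h_0\Phi(g)\Psi(\zeta^\top v)\}. \tag{6}$$
For $|\zeta|\le n^{-1/2}$, the last term is bounded by a constant for every dataset. Pairing $\zeta$ with $-\zeta$ gives
$$\int q_{\theta,g}\,\pi(d\theta)\ge cn^{-k/2}q_{\theta_0,g}. \tag{7}$$
This holds for every link and every $g$, including $g\equiv\infty$, and uniformly for $\theta_0$ in compact sets.

## B Proof of Theorem 1 and Corollary 1

Put $\gamma_n=n^{-k/2}$ in case (a) and $\gamma_n=1$ in case (b). Fix $R$, with $R\ge|\theta_0|_*$ in case (a), and take $A\ge P+4$ in Lemma 2. We first construct events $E_n$ such that, for every measurable set $\mathcal A$,
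$$\int_{g\in\mathcal A}P_{\theta,g}(E_n)^{1/2}d\Pi\le C\gamma_n\Pi(\mathcal A\cap\mathcal N_n)+Cn^{-A/2},\qquad\int P_\theta(E_n)^{1/2}d\pi\le C\gamma_n. \tag{8}$$
Under the true law, $\liminf_n\Pr(E_n)$ will tend to 1 as $R\to\infty$.

**The events in case (b).** Let $E_n$ be the event that $d(\hat h,\lambda_{\theta'})\le\epsilon_n$ for some $|\theta'|_*\le R$. Its probability is at least $\pi(|\theta|_*\le R)-o(1)$. If $g\notin\mathcal N_n$, then $E_n$ implies $d(\hat h,h_{\theta,g})>\epsilon_n$. Lemma 2 and Jensen's inequality give (8).

**The events in case (a).** Let $\psi=v\,I(t\ge1/2)$ and $V=n^{-1}\{\mathsf N\psi-\mathsf R(h_0\psi)\}$, which is an average of bounded iid vectors. Let $V_0$ be its mean under the true law, and put
$$E_n=\{d(\hat h,h_0)\le\epsilon_n,\ |V-V_0|\le R/\sqrt n\}.$$
This event has probability at least $1-C/R^2-o(1)$. The proof of (8) does not use the value of $V_0$.

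Fix $g$, possibly $g\equiv\infty$, and let $\Theta_g=\{\theta:d(h_{\theta,g},h_0)\le2\epsilon_n\}$. By Lemma 2, parameters outside $\Theta_g$ contribute at most $Cn^{-A/2}$ to either integral in (8). For finite $g\notin\mathcal N_n$, the set $\Theta_g$ is empty.

For $\theta,\theta'\in\Theta_g$, the two log hazard ratios to $h_0$ differ by $(\theta'-\theta)^\top v$. By Lemma 3, neither is clipped outside a set of $\mu$-measure $O(\epsilon_n^2)$, and so
$$E_{\theta',g}V-E_{\theta,g}V=\Big\{\int_{t\ge1/2}vv^\top d\mu+O(\epsilon_n^2)\Big\}(\theta'-\theta)+O(\epsilon_n^2),$$
uniformly in $g$. The integral is positive definite, and $\epsilon_n^2=o(n^{-1/2})$. Hence, for $j\ge1$, the set $\{\theta\in\Theta_g:|E_{\theta,g}V-V_0|\le j/\sqrt n\}$ has diameter at most $Cj/\sqrt n$. Hoeffding's inequality and the boundedness of the prior density give
$$\int_{\Theta_g}P_{\theta,g}(E_n)^{1/2}\pi(d\theta)\le C\sum_{j\ge1}(j/\sqrt n)^ke^{-c(j-1-R)_+^2}\le C\gamma_n.$$
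This proves (8).

**Comparison of the posteriors.** Let $\mathcal S_n'=\{\sqrt n\|\rho_g\|_\infty\le1/L\}$. By Lemmas 1 and 4,
$$\Pi(\mathcal S_n')\sim c_*/u_n,\qquad\Pi\{(\mathcal S_n\cup\mathcal N_n)\setminus\mathcal S_n'\}\le C\,\Pi(\mathcal S_n')\log L/L. \tag{9}$$
For $g\in\mathcal S'_n$ and $\phi=\log\Phi(g)$,
$$\mathrm{KL}(P_\theta\,\|\,P_{\theta,g})=n\int\Psi(\phi)\,d\mu_{\lambda_\theta}\le CL^{-2}.$$
This also bounds the squared Hellinger distance between the two sample laws. By Cauchy–Schwarz,
$$\int_{E_n}|q_{\theta,g}-q_\theta|\le CL^{-1}\{P_{\theta,g}(E_n)^{1/2}+P_\theta(E_n)^{1/2}\}.$$

Put $\bar q=\int q_\theta\,d\pi$ and
$$\Delta_n=\frac{\int|q_{\theta,g}-q_\theta I(g\in\mathcal S_n')|\,d\Pi}{\bar q\;\Pi(\mathcal S_n')}.$$
Integrate the numerator over $E_n$, treating $g\in\mathcal S_n'$ and $g\notin\mathcal S_n'$ separately. By (8) and (9), $\int_{E_n}\Delta_n\bar q\le C\gamma_n\log L/L$. In case (b), $\bar q$ is the density of the data. In case (a), $\bar q\ge c\gamma_nq_0$ by (7). In both cases,
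$$E\{\Delta_nI(E_n)\}\le C\log L/L. \tag{10}$$

Since $R$ is arbitrary, $\Delta_n=O_P(\log L/L)$. After normalization, the total variation distance between $\Pi_n$ and $\pi_n\otimes\Pi(\cdot\mid\mathcal S_n')$ is at most $\Delta_n$. The Bayes factor is $\Pi(\mathcal S_n')\{1+O(\Delta_n)\}$. By (9) we may replace $\mathcal S_n'$ with $\mathcal S_n$, which proves Theorem 1. □

**Proof of Corollary 1.** The classical Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1) is statement (i) with $\pi_n$ in place of $\Pi_n$. Thus (i) follows from (2). Part (ii) follows from (2) and Lemma 1.

For (iii), given $(\theta,g)$ and the data, the number of rejected points is Poisson with mean $J=\mathsf R(\lambda_\theta\rho_g)$. The posterior of $|\theta|_*$ is tight in probability. In case (b), this is because a draw from $\pi_n$ has marginal law $\pi$. Hence $J\le O_P(n)\,\bar\Phi(g_*)$.

Fix $\eta>0$. By (ii) and the continuity of $G$, there is a finite grid such that, with posterior probability at least $1-\eta-o_P(1)$, we have $g\le(1+\eta)g_*$ on one of its cubes. The integral $\mathsf R\lambda_\theta$ restricted to any one cube is of order $n$, by Condition R. As $\eta$ is arbitrary, $J=n^{1-U^2/2+o_P(1)}$ for the probit link and $J=n^{1-U/2+o_P(1)}$ for the logistic link. The posterior mean of $e^{-J}$ therefore tends to $\Pr(U>\sqrt2)$ and $\Pr(U>2)$, respectively. □

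## C Proof of Theorem 2

Let $h=h_0(1+f)$, where $\|f\|_\infty\to0$ and $n\|f\|^2=O(\log L)$. Under $P_{h_n}$, the mean of $\log(q_h/q_0)$ is $n\int\{(1+f_n)\log(1+f)-f\}h_0y_{h_n}\,dt\,dF_X$. Since $y_{h_n}/y_{h_0}\to1$ uniformly,
$$E_{h_n}\log\frac{q_h}{q_0}=\frac n2\big(\|f_n\|^2-\|f_n-f\|^2\big)+o(\log L),\qquad\mathrm{Var}_{h_n}\log\frac{q_h}{q_0}=O(\log L). \tag{11}$$
The variance bound holds because the log likelihood ratio of one observation is bounded and has second moment at most $C\|f\|^2$.

**Part (a).** Take $f=f_n$ in (11). For some $\eta>0$, $q_{h_n}/q_0\le L^{1-\eta}$ with $P_{h_n}$-probability tending to one. Thus $P_{h_n}(F)\le L^{1-\eta}P_0(F)+o(1)$ uniformly over events $F$.

Define $E_n$ as in case (a) of Appendix B, with $V_0=E_{h_n}V$. Then $P_{h_n}(E_n)\ge1-C/R^2-o(1)$, and (10) still holds under $P_0$. For each $s>0$,
$$P_{h_n}(E_n,\ \Delta_n>s)\le Cs^{-1}L^{-\eta}\log L+o(1)\to0.$$
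This proves (a). The other parts use the following criterion.

**Lemma 5.** *Suppose that $K_n=O(1)$ and $n|\int f_nv\,d\mu|^2=o(\log L)$. Suppose there are $\alpha,\eta>0$ and sets $\mathcal A_n$ with $\Pi(\mathcal A_n)\ge cL^{-\alpha}/u_n$ such that, uniformly on $\mathcal A_n$,*
$$\|\rho_g\|_\infty\to0,\qquad n\big(\|f_n\|^2-\|f_n+\rho_g\|^2\big)\ge2(\alpha+\eta)\log L.$$
*Then $\Pi_n(\mathcal S_n)\to0$ in $P_{h_n}$-probability.*

*Proof.* On $\mathcal A_n$ we have $\|\rho_g\|\le2\|f_n\|$, so (11) applies with $f=-\rho_g$. By (7) and Jensen's inequality for $\Pi(\cdot\mid\mathcal A_n)$,
$$\int\frac{q_{\theta,g}}{q_0}\,d\Pi\ge n^{-k/2}u_n^{-1}L^{\eta+o_P(1)}. \tag{12}$$

We now bound the integral over $\mathcal S_n$. The score $S$ has variance $O(n)$ and mean $n\int f_nv\,d\mu+o(n\|f_n\|)$. The coefficient of $\zeta$ in (6) thus has norm at most $b=|S|+C\sqrt n$, where $b^2/n=o_P(\log L)$.

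In the last term of (6), keep only $t\ge1/2$ and the subjects with $Y_i=1$. With probability tending to one, this term is at least $cn\min(|\zeta|^2,|\zeta|)$ for all $\zeta$ and all $g\in\mathcal S_n$. For $|\zeta|\le1$ this follows from the law of large numbers, and for $|\zeta|>1$ from convexity. Integrating (6) gives
$$\int q_{\theta,g}\,\pi(d\theta)\le Cn^{-k/2}e^{Cb^2/n}q_{\theta_0,g}.$$

Under $h_0$, the one-observation likelihood ratios of $h_n$ and $h_{\theta_0,g}$ have mean 1 and covariance at most $C\|f_n\|\|\rho_g\|$. Hence, on $\mathcal S_n$,
$$E_{h_n}(q_{\theta_0,g}/q_0)\le\exp(C\sqrt n\|f_n\|)=L^{o(1)}.$$
By Markov's inequality, the part of the integral in (12) over $\mathcal S_n$ is at most $n^{-k/2}u_n^{-1}L^{o_P(1)}$. Dividing by (12) proves the lemma. □

**Part (b).** We place a narrow dip at the end of the study. The function $G^\circ(t)=\cos\{(1+t)/2\}$ is positive and has a strictly negative derivative on $[0,1]$. Put
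$$\beta_0=-\frac{(G^\circ)'(1)}{G^\circ(1)},\qquad y=uH(u)(1-t),\qquad f_n=-\bar\Phi(u)e^{-\beta_0y}.$$
The time marginal of $\mu$ has a density bounded above and below on $[1/2,1]$, so $\|f_n\|^2\asymp\bar\Phi(u)^2/\{uH(u)\}$. By continuity we can choose $u\sim u_n$ so that $K_n=K$. Then $n|\int f_nv\,d\mu|^2=O(\log L/L)$.

For a small $\varepsilon>0$, let $\mathcal A_n$ be the event that no tree splits and
$$\mathfrak a\le2,\qquad\|G-G^\circ\|_{C^1}\le\varepsilon,\qquad|g(1)-u|\le\varepsilon/H(u).$$
The requirements other than the last have a fixed positive probability. The last confines $\sigma$ to an interval of length of order $1/H(u)$, on which its density is of order $u^{-2}$. Thus $\Pi(\mathcal A_n)\ge c/(Lu_n)$.

On $\mathcal A_n$ we have $\sigma=\{u+O(1)\}/G(1)$. Therefore $H(u)\{g(t)-u\}$ is at least $cy-\varepsilon$ for all $t$, and equals $\beta_0y+O\{\varepsilon(1+y)\}+o(1)$ for bounded $y$. By (3) and dominated convergence in $y$, $\|f_n+\rho_g\|\le\{C\varepsilon+o(1)\}\|f_n\|$. Since $K>2$, Lemma 5 applies with $\alpha=1$ when $\varepsilon$ is small.

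**Part (c).** The functions $\cos(wt+b)I(x\le x')$, with $x'\in(0,1)^P$, span a dense subspace of $L^2(\mu)$. Each indicator is a limit of soft trees as the bandwidth tends to zero. So some single term $\psi=\cos(wt+b)\mathrm{Tree}(x)$ satisfies $\int f\psi\,d\mu>0$. Because $\int f\,d\mu=0$, we can scale down its leaves so that $\int fe^{-\psi}d\mu<0$.

The projection of $-f_n$ on $e^{-\psi}$ is then $\bar\Phi(u)e^{-\psi}$ for some $u\sim u_n$. Let
$$\mathcal A_n=\{\|H(u)(g-u)-\psi\|_\infty\le1/L\}.$$
On this set $\rho_g=\bar\Phi(u)e^{-\psi}\{1+o(1)\}$, by (3). Consequently
$$n\big(\|f_n\|^2-\|f_n+\rho_g\|^2\big)=\{c_f+o(1)\}K\log L,$$
where $c_f>0$ does not depend on $K$.

To bound $\Pi(\mathcal A_n)$, require that $\mathfrak a\le2$, that $u\le\sigma\le2u$, that the second tree has the topology and splitting variables of $\psi$, and that no other tree splits. This has probability at least $c/u_n$. We obtain $g=u+\psi/H(u)$ exactly by the following choices:

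- the first tree has $w_1=b_1=0$ and leaf $\sqrt M(u-\mathfrak a)/\sigma$;
- the second tree has the parameters of $\psi$, with leaves multiplied by $\sqrt M/\{\sigma H(u)\}$;
- all other leaves are zero.

These values lie in a fixed compact set, near which the prior density is bounded below and $G$ is Lipschitz in its parameters. Since $\sigma H(u)\asymp L$, perturbing each of them by at most $cL^{-2}$ keeps $g$ in $\mathcal A_n$. Hence $\Pi(\mathcal A_n)\ge cL^{-\alpha}/u_n$, with $\alpha$ independent of $K$. Lemma 5 applies when $K>2\alpha/c_f$. □

## D Proof of Theorem 3

Suppose that the distance tends to zero in probability. Let $e_1$ be the direction of the intercept, and let $Q(\theta)=\pi_n(\theta+e_1/\sqrt n)/\pi_n(\theta)$ be a ratio of posterior densities. By the classical Bernstein–von Mises theorem, the law of $Q$ under $\pi_n$ converges to a log-normal law with mean 1. The same then holds under $\Pi_n$, so $E_{\Pi_n}Q\ge1-o_P(1)$.

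The corresponding ratio for the joint MBART posterior is $Q\exp\{(e^{1/\sqrt n}-1)J\}$, where $J=\mathsf R(\lambda_\theta\rho_g)$. It has posterior mean exactly 1, so
$$1\ge E_{\Pi_n}Q+n^{-1/2}E_{\Pi_n}(QJ).$$
It follows that $J/\sqrt n\to0$ in posterior probability. Now $J\ge\bar\Phi(\max g)\,\mathsf R\lambda_\theta$, and $\mathsf R\lambda_\theta$ is of order $n$. For some $\eta_n\to0$, the set
$$\mathcal A_n=\{\bar\Phi(\max g)\le\eta_nn^{-1/2}\}$$
therefore has posterior probability tending to one. We contradict this in each case.

**Case (a).** Here $\bar\Phi(u)\asymp u^{-\nu}$. As in Lemma 1, $\Pi(\max g\ge u)\le C/u$. Thus $\Pi(\mathcal A_n)=o(n^{-1/(2\nu)})$, whereas $\Pi(\mathcal S_n)\asymp n^{-1/(2\nu)}$.

The proof of (8), with $\mathcal N_n$ omitted, applies to any Lipschitz link. Taking $A$ large gives
$$\int_{\mathcal A_n}\frac{q_{\theta,g}}{q_0}\,d\Pi=o_P\{n^{-k/2}\Pi(\mathcal S_n)\}.$$
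On $\mathcal S_n$, the variable $\log(q_{\theta_0,g}/q_0)$ has bounded mean and variance. By (7) and Jensen's inequality, the unrestricted integral is at least $n^{-k/2}\Pi(\mathcal S_n)e^{-O_P(1)}$. Hence $\Pi_n(\mathcal A_n)\to0$.

**Case (b).** Since $\|G\|_\infty\le\sqrt M\max|\xi_{m\ell}|$, we have $\Pi(\mathcal A_n)\le\Pi(\max g\ge L/3)\le Ce^{-cL^2}$. By Markov's inequality, $\int_{\mathcal A_n}(q_{\theta,g}/q_0)\,d\Pi=O_P(e^{-cL^2})$.

The event $\{\mathfrak a\le2,\ \sigma\|G\|_\infty\le1/n\}$ has prior probability at least $c/n$. On it, the parameter $\theta_1=\theta_0-e_1\log\Phi(\mathfrak a)$ gives $h_{\theta_1,g}=h_0\{1+O(1/n)\}$, so $q_{\theta_1,g}\ge cq_0$. By (7) at $\theta_1$, the unrestricted integral is at least $cn^{-k/2-1}$. Again $\Pi_n(\mathcal A_n)\to0$. □

## E Proof of Theorem 4

Condition on the data, and let $N=\sum_i\delta_i$, which is of order $n$. Let $\bar Z$ be the average of the $Z_i$ over the observed failures, and put $F(g)=E(\bar Z\mid\theta,g)$. A normal or logistic variable truncated to a half-line has variance bounded uniformly in the truncation point. Hence $\mathrm{Var}(\bar Z\mid\theta,g)\le C/N$.

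Let $\bar Z_j$ be the value drawn between states $j$ and $j+1$. Then
$$F(g^{(s)})-F(g^{(0)})=\sum_{j<s}\{\bar Z_j-F(g^{(j)})\}-\sum_{j<s}\{\bar Z_j-F(g^{(j+1)})\}.$$
The terms of the first sum are martingale differences. By invariance, state $j+1$ and the latent variables that precede it have the joint posterior law. Given that state, these latent variables are independent of the later steps. The terms of the second sum are therefore reverse martingale differences. It follows that
$$E\{F(g^{(s)})-F(g^{(0)})\}^2\le Cs/N.$$
For every $\eta>0$, the event $|F(g^{(s_n)})-F(g^{(0)})|\le\eta u_n$ thus has probability tending to one.

On $\mathcal S_n$, truncation changes the mean of each $Z_i$ by $O(1)$. Let $\bar G\ge G_*$ be the average of $G$ over the observed failures. Then
$$F(g)=\mathfrak a+(u_nU-\mathfrak a)\,\bar G/G_*+O(1).$$
Under the limit law in Corollary 1(ii), $G_*>0$, and $U$ is independent of $(\mathfrak a,G)$ with density at most 1. The posterior probability that $F(g)$ lies in an interval of length $2\eta u_n$ is therefore at most $2\eta+o_P(1)$, uniformly over such intervals. Under the product of the marginals, the event above has probability at most $2\eta+o_P(1)$. Letting $\eta\downarrow0$ completes the proof. □
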